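# A Sharp Step-size Threshold for the Two-step Inertial Self-Adaptive Gradient Method in Noisy Gaussian Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step inertial self-adaptive gradient algorithm (TISGA) was designed for consistent split feasibility problems. The noisy sparse recovery problem used to test it, however, is typically inconsistent. This paper studies the unmodified algorithm on that problem, with Gaussian noise, an $m\times N$ Gaussian matrix, $m<N$ and $m/N\to\alpha\in(0,1]$.

Let $\beta\rho$ be the factor in the Polyak step, let $0\le-\gamma_2\le\gamma_1\le\frac12$ be the inertial parameters, and put $\Theta=1+1/(1+2\gamma_1-2\gamma_2)$. If the signal has $o(N)$ nonzero entries and $\beta\rho<2\Theta/\alpha$, then with high probability the projected iterates converge R-linearly to the LASSO solution from every starting point, at any noise level.

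This bound is sharp. Above it, under a mild signal-to-noise condition, arbitrarily small random errors prevent convergence from every start. Just above it, for a fixed number $k\ge2$ of nonzero entries no smaller than the noise level, the error-free iteration oscillates with an explicit amplitude from an open set of starts.

For polyhedral constraints and low noise, we also show that the limit loses local stability at $\beta\rho=2\Theta(1-\delta)/(\sqrt\alpha+\sqrt\delta)^2$, where $\delta\in(0,\alpha)$ is the normalized statistical dimension of the tangent cone. Additional measurements can therefore destroy convergence.

**KEYWORDS:** Split feasibility problem; Inconsistent problem; Polyak step size; Two-step inertia; Phase transition.

## INTRODUCTION

Let $C$ and $Q$ be nonempty closed convex sets in two Hilbert spaces, and let $B$ be a bounded linear map between these spaces. The split feasibility problem (SFP) of Censor and Elfving (1994) asks for

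$$x\in C\quad\text{with}\quad Bx\in Q. \tag{1}$$

The CQ algorithm of Byrne (2002) applies projected gradient steps to $h(x)=\frac12\|(I-P_Q)Bx\|^2$, with a step size that depends on $\|B\|$. López et al. (2012) removed this dependence by adopting the rule of Polyak (1969). Vinh et al. (2023) added a projected inertial term, and Adamu et al. (2025) studied two inertial terms. Mohammed et al. (2026) combined these devices in TISGA, whose step size is

$$\lambda(w)=\beta\rho\,\frac{h(w)}{\|\nabla h(w)\|^2}. \tag{2}$$

Rule (2) presupposes that $\min_Ch=0$, and the convergence theorems for these self-adaptive methods assume that (1) is solvable. Yet Mohammed et al. (2026, Problem 14) run TISGA on

$$C=\{w\in\mathbb R^N:\|w\|_1\le\|x^*\|_1\},\qquad Q=\{b\},\qquad b=Bx^*+\text{noise}, \tag{3}$$

with $x^*$ sparse and $B$ Gaussian. Neither set leaves room for the noise. Once there are enough measurements to recover $x^*$, the problem typically has no solution, even for very weak noise. This raises the following question.

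*For which parameters, and for how many measurements, does TISGA converge on (3)?*

Earlier work does not settle this.

- Orabona and D'Orazio (2025) showed that underestimating the optimal value can make an unconstrained minimizer unstable for Polyak's rule. There the step blows up near the minimizer, whereas in (3) it stays bounded.
- Zhang et al. (2026) treat inconsistent feasibility problems with modified Polyak-type steps. Qiao and Maros (2025) modify the rule for high-dimensional sparse estimation.
- For fixed steps, Agarwal et al. (2012) and Oymak et al. (2018) prove linear convergence up to a residual term governed by the noise. The latter paper uses the same constraint as (3).
- Liang et al. (2017) analyze inertial methods with prescribed steps after the active face has been identified.

This paper has three aims.

1. We prove global convergence to the exact LASSO solution for Gaussian data and sparsity $o(N)$, up to a sharp bound on $\beta\rho$ (Theorems 13 and 14). The customary restriction $\beta\rho<4$ turns out to be neither necessary nor sufficient.
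2. We compute the exact probability of instability for polyhedral cones (Theorem 15). At low noise, this gives the threshold for local stability when the sparsity is proportional to $N$ (Corollary 16).
3. We apply these results to a Gaussian model of the experiment of Mohammed et al. (2026) (Proposition 17).

Section 2 collects known facts, Section 3 contains the theorems and proofs, and Section 4 treats the experiment. Section 5 states what remains open.

## PRELIMINARIES

The norm $\|\cdot\|$ is the Euclidean or spectral norm. We write $G_{m,j}$ for an $m\times j$ matrix of independent $N(0,1)$ entries, and $\chi_j$ for the norm of a standard Gaussian vector in $\mathbb R^j$. "With high probability" means with probability tending to one as $N\to\infty$.

**Remark 1.** The metric projection satisfies

$$\langle P_Cv-v,\ P_Cv-w\rangle\le0\qquad(w\in C). \tag{4}$$

Let $F$ be a face of a polyhedron $C$, with direction space $L$ and normal cone $N_F$. Then $N_F$ spans $L^\perp$. Whenever $P_Cv\in\operatorname{ri}F$, the point $P_Cv$ is also the projection of $v$ onto the affine hull of $F$. This holds throughout the open set $\operatorname{ri}F+\operatorname{ri}N_F$.

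**Definition 2.** Let $K\subset\mathbb R^N$ be a polyhedral cone and $g$ a standard Gaussian vector. Let $V$ be the dimension of the face whose relative interior contains $P_Kg$. The *intrinsic volumes* of $K$ are $\mathsf v_j(K)=\mathbb P(V=j)$, and its *statistical dimension* is $\delta(K)=\mathbb EV$.

**Lemma 3** (McCoy & Tropp, 2014, Theorems 4.5 and 4.8). We have $\operatorname{Var}V\le2\delta(K)$, and for real $t$,

$$\mathbb Ee^{t(V-\delta(K))}\le\exp\big(\tfrac12(e^{2t}-2t-1)\delta(K)\big).$$

For $t\le0$ the right side is at most $e^{t^2\delta(K)}$.

**Lemma 4** (Amelunxen et al., 2014, Proposition 4.5). Suppose that $x^*$ has $k\ge1$ nonzero entries, and let $K$ be the tangent cone at $x^*$ of the ball in (3). Then $\psi-2\sqrt{N/k}\le\delta(K)\le\psi$, where

$$\psi=\inf_{t\ge0}\big\{k(1+t^2)+(N-k)\,\mathbb E(\chi_1-t)_+^2\big\}.$$

**Lemma 5.** The following facts are classical.

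(a) If $m/N\to\alpha>0$ and $j/N\to\delta>0$, then $\|G_{m,j}\|/\sqrt N\to\sqrt\alpha+\sqrt\delta$ in probability (Geman, 1980).

(b) For $j\le m$, the singular values of $G_{m,j}$ are distributed as those of a bidiagonal matrix with independent entries. Its diagonal is $\chi_m,\dots,\chi_{m-j+1}$ and its superdiagonal is $\chi_{j-1},\dots,\chi_1$ (Silverstein, 1985).

(c) Let $j\le m$, let $g\in\mathbb R^m$ be standard Gaussian and independent of $G_{m,j}$, and let $+$ denote the pseudoinverse. Then $\|G_{m,j}^+g\|$ is distributed as the ratio $\chi_j/\chi_{m-j+1}$ of independent variables (Muirhead, 1982, Section 3.2).

(d) If $f$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2c^2/2}$. Also $\sqrt{j-1}\le\mathbb E\chi_j\le\sqrt j$ (Boucheron et al., 2013).

## MAIN RESULTS

Throughout, $C\subset\mathbb R^N$ is a nonempty polyhedron, $B$ is an $m\times N$ matrix with $m<N$, and $Q=\{b\}$. Thus $h(w)=\frac12\|Bw-b\|^2$. Put $T(w)=w-\lambda(w)\nabla h(w)$, with $\lambda$ as in (2) and $\lambda=0$ where $\nabla h=0$.

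**Algorithm 1: TISGA with errors**

**Initialization:** Choose $x_0,x_1,x_2\in\mathbb R^N$, $\beta,\rho>0$, and

$$0\le-\gamma_2\le\gamma_1\le\tfrac12. \tag{5}$$

For $n=2,3,\dots$:

**Step 1:** Set $v_n=x_n+\gamma_1(x_n-x_{n-1})+\gamma_2(x_{n-1}-x_{n-2})$ and $w_n=P_Cv_n$.

**Step 2:** Set $x_{n+1}=T(w_n)+e_n$.

The iteration is *exact* if every $e_n$ is zero. By *random errors* we mean independent vectors $e_n$ that have densities, tend to zero almost surely, and are independent of the data and the starting points. They may be arbitrarily small and may decay arbitrarily fast.

**Remark 6.** The exact iteration is that of Mohammed et al. (2026), without their upper bounds on $\beta$ and $\rho$. Condition (5) is their inertial range together with the point $(0,0)$, at which $\{w_n\}$ is the method of López et al. (2012). Their algorithm box omits the factor $\frac12$ in $h$, which their analysis and Problem 14 include. Omitting it amounts to doubling $\beta\rho$. We do not use their convergence theorem.

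We have $v_n=a_0x_n+a_1x_{n-1}+a_2x_{n-2}$ with $(a_0,a_1,a_2)=(1+\gamma_1,\ \gamma_2-\gamma_1,\ -\gamma_2)$. By (5), $(-1)^ja_j=|a_j|$. Define

$$\kappa=\sum_j|a_j|=1+2\gamma_1-2\gamma_2\in[1,3],\qquad \Theta=1+\frac1\kappa. \tag{6}$$

The polynomial $A(\zeta)=a_0\zeta+a_1\zeta^2+a_2\zeta^3$ satisfies

$$1-A(\zeta)=(1-\zeta)(1-\gamma_1\zeta-\gamma_2\zeta^2). \tag{7}$$

In the *Gaussian model*, $x^*\in C$ and $\sigma>0$ are deterministic and $b=Bx^*+\sigma\nu$. All entries of $B$ and $\nu$ are independent $N(0,1/m)$ variables. In particular, $(B,b)$ has a density.

### Stability of the limit

**Definition 7.** An instance $(B,b)$ is *inconsistent* if $\min_Ch>0$. An inconsistent instance is *regular* if the following hold:

- $B$ has rank $m$, and $h$ has a unique minimizer $\hat w$ on $C$.
- $B$ is injective on the direction space $L$ of the face $F$ with $\hat w\in\operatorname{ri}F$.
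- $-\nabla h(\hat w)\in\operatorname{ri}N_F$.

For a regular instance, put

$$\hat\lambda=\lambda(\hat w),\qquad \hat x=T(\hat w),\qquad H=P_LB^{\mathsf T}B|_L,\qquad \Lambda=\hat\lambda\|H\|,$$

with $\Lambda=0$ if $L=\{0\}$. For problem (3), $\hat w$ is the LASSO solution.

**Lemma 8.** Lebesgue-almost every inconsistent instance is regular. On a regular instance with $e_n\to0$, if either $\{x_n\}$ or $\{w_n\}$ converges, then $x_n\to\hat x$ and $w_n\to\hat w$.

*Proof.* Almost every $B$ has rank $m$ and has maximal rank on the direction space of every face. Take $\hat w$ in the relative interior of the set of minimizers, and let $F$ be the face with $\hat w\in\operatorname{ri}F$. Then $F$ contains all minimizers.

The residual $r=b-B\hat w$ is nonzero and orthogonal to $BL$. Hence $\dim L<m$ and $B$ is injective on $L$. All minimizers have the same image under $B$, so $\hat w$ is unique.

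Now fix such a face $F$ and a point $a\in F$. Without changing the null sets, we may give $(B,b-Ba)$ independent standard Gaussian entries. The vector $r=(I-P_{BL})(b-Ba)$ is independent of $B|_{L^\perp}$. Thus $B^{\mathsf T}r$ has a density on $L^\perp$ and almost surely avoids the relative boundary of $N_F$.

Finally, on a regular instance $\lambda$ is continuous and positive on $C$. The two sequences therefore converge together, and a limit $w$ of $\{w_n\}$ satisfies $w=P_C(w-\lambda(w)\nabla h(w))$. This forces $w=\hat w$. □

The next proof uses the cone argument from the stable manifold theorem (see Hirsch et al., 1977).

**Theorem 9.** Consider a regular inconsistent instance.

(a) If $\Lambda<\Theta$, the exact iteration converges R-linearly whenever $x_0,x_1,x_2$ are close enough to $\hat x$.

(b) If $\Lambda>\Theta$, there is a neighborhood of $(\hat x,\hat x,\hat x)$ that the exact iteration leaves from almost every starting triple in it. With random errors, the probability of convergence is zero from every starting triple.

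*Proof.* Put $X_n=(x_n,x_{n-1},x_{n-2})$ and write the iteration as $X_{n+1}=\Phi(X_n)+(e_n,0,0)$. By Remark 1, $\Phi$ is smooth near its fixed point $\hat X=(\hat x,\hat x,\hat x)$. The derivative of $T\circ P_C$ at $\hat x$ is

$$J=\big(I-\hat\lambda B^{\mathsf T}B-\nabla h(\hat w)\nabla\lambda(\hat w)^{\mathsf T}\big)P_L.$$

Since $\nabla h(\hat w)\perp L$, this map is block triangular on $L\oplus L^\perp$, with diagonal blocks $I-\hat\lambda H$ and $0$. The nonzero eigenvalues of $D\Phi(\hat X)$ are the numbers $1/\zeta$ such that

$$tA(\zeta)=1\quad\text{for some eigenvalue }t\text{ of }J. \tag{8}$$

(a) Here every $t$ lies in $(-1/\kappa,1)$. Let $|\zeta|\le1$. If $t\le0$, then $|tA(\zeta)|<1$, so (8) fails. If $0<t<1$, then (8) would make $1-A(\zeta)$ a negative real number. This is impossible by (7): for $\zeta\ne1$, the first factor has positive real part and the second has nonnegative real part. Hence $D\Phi(\hat X)$ has spectral radius less than one, and $\Phi$ is a local contraction in a suitable norm.

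(b) Now some $t$ is less than $-1/\kappa$. Since $A(0)=0$ and $A(-1)=-\kappa$, equation (8) has a root in $(-1,0)$. Split $\mathbb R^{3N}=E_+\oplus E_-$ into invariant subspaces of $D\Phi(\hat X)$, where $E_+\neq\{0\}$ corresponds to the eigenvalues of modulus greater than one.

Choose $1<r_-<r_+$ and norms such that the derivative expands $E_+$ by at least $r_+$ and has norm at most $r_-$ on $E_-$. Use the maximum norm on the sum. Let $U$ be a ball about $\hat X$ on which $\Phi-D\Phi(\hat X)$ has Lipschitz constant at most $(r_+-r_-)/2$.

Consider two orbits that remain in $U$ and have the same errors, and let $Z$ be their difference. The inequality $\|Z_+\|\ge\|Z_-\|$ is preserved from one step to the next. While it holds, $\|Z_+\|$ grows by a factor of at least $(r_++r_-)/2>1$. Since $U$ is bounded, the inequality can hold only if $Z=0$.

Thus, for fixed errors, the Borel set of states whose orbit remains in $U$ meets each translate of $E_+$ at most once. By Fubini's theorem it is null. This proves the first assertion.

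With random errors and $n\ge5$, the state $X_n$ has a density and is independent of $e_n,e_{n+1},\dots$. The probability that $X_i\in U$ for all $i\ge n$ is therefore zero. Take the union over $n$ and apply Lemma 8. □

Without inertia, no errors are needed.

**Theorem 10.** Let $\gamma_1=\gamma_2=0$, and fix $C$, $\beta\rho$ and the starting point. For almost every inconsistent instance with $\Lambda>2$, the exact iteration does not converge.

*Proof.* Suppose that it converges on a regular instance. For all $n$ from some $n_0$ onward, we have $w_n\in\operatorname{ri}F$, $\lambda(w_n)\|H\|>2$ and

$$w_{n+1}-\hat w=(I-\lambda(w_n)H)(w_n-\hat w).$$

Hence $d=w_{n_0}-\hat w$ is orthogonal to a top eigenvector of $H$. With $s=\dim L\geq1$, the determinant $\Delta=\det[d,Hd,\dots,H^{s-1}d]$, computed in $L$, vanishes.

Record the faces whose relative interiors contain $w_2,\dots,w_{n_0}$. There are countably many such lists, so we may fix one. Replace each projection by the projection onto the corresponding affine hull. Then $w_{n_0}$ becomes a rational function of $(B,b)$. So does $\hat w=a+H^{-1}P_LB^{\mathsf T}(b-Ba)$, where $a\in F$ is fixed. It suffices to show that the rational function $\Delta$ is not identically zero.

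*First, $d\not\equiv0$.* Since $s<m<N$, there is a matrix $B_0$ of rank $m$ whose kernel meets $L$ in a line $\mathbb Ru$, with $\|u\|=1$. Take a unit vector $y\perp B_0L$, and put $B_t=B_0+tyu^{\mathsf T}$ and $b_t=B_ta+y$. For $t\ne0$ these data give $\hat w=a+u/t$, so $\hat w$ is unbounded near $(B_0,b_0)$. On the other hand, $w_{n_0}$ is bounded there wherever it is defined, because $\lambda\le\frac12\beta\rho\|(BB^{\mathsf T})^{-1}\|$.

*Second, the characteristic polynomial of $H$ is irreducible over $\mathbb R(B,b)$.* By Gauss's lemma, monic factors would have polynomial coefficients, so a factorization would survive specialization. Specialize $B|_L$ to $\operatorname{diag}(1,\dots,s)$ followed by the row $(t,\dots,t)$ and by zero rows. The polynomial becomes $f(z)-t^2f'(z)$, where $f(z)=\prod_{j\le s}(z-j^2)$. This is irreducible in $\mathbb R[z,t]$, since $f$ and $f'$ are coprime and $f/f'$ is not a square.

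If $\Delta\equiv0$, then $d,Hd,\dots$ span a nonzero proper $H$-invariant subspace over $\mathbb R(B,b)$. This contradicts irreducibility. □

### The global threshold for sparse signals

We shall see that the step size varies over $C$ by a factor of at most about two. The next lemma controls two-step inertia under any such variation. Its proof follows the multiplier method of Zames and Falb (1968), which Lessard et al. (2016) applied to optimization algorithms.

**Lemma 11.** Assume (5) and $0<\tau<\Theta$. There are $\theta\in\{0,\frac13\}$ and $c>0$, depending only on $\tau,\gamma_1,\gamma_2$, with the following property. For every square-summable sequence $(d_n)_{n\in\mathbb Z}$ in $\mathbb R^N$ and all $\tau_n\in[\tau/2,\tau]$, the numbers

$$q_n=\Big\langle d_n-\sum_{j=0}^2a_j(1-\tau_{n-1-j})d_{n-1-j},\ \ d_n-\theta d_{n-1}\Big\rangle \tag{9}$$

satisfy $\sum_nq_n\ge c\sum_n\|d_n\|^2$.

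*Proof.* Write $\tau_n=\tau s_n$ with $s_n\in[\frac12,1]$. Fix $d=(d_n)$ and $(s_n)$, and denote $\sum q_n$ by $\Sigma(\theta,\tau)$. This sum is affine in $\tau$. We prove that

$$\text{(i) }\Sigma(0,\Theta)\ge0,\qquad\text{(ii) }\Sigma(\tfrac13,0)\ge0,\qquad\text{(iii) }\Sigma(\theta,1)\ge\tfrac1{72}\|d\|^2\ \text{ for both values of }\theta.$$

Interpolation then gives the lemma, with $\theta=\frac13$ for $\tau\le1$ and $\theta=0$ for $\tau>1$.

Since $\kappa\le3$, we have $|1-\Theta s_n|\le1/\kappa$. So (i) follows from the Cauchy–Schwarz inequality.

The sum is also affine in $(\gamma_1,\gamma_2)$. It therefore suffices to prove (ii) and (iii) at the three vertices of the triangle (5). Let $A(\zeta)$ and $M(\zeta)=1-\theta\zeta$ act on sequences, with $\zeta$ acting as the delay. Then $\Sigma=\langle d-A(td),Md\rangle$, where $(td)_n=t_nd_n$ and $t_n=1-\tau_n$.

By Parseval's identity, (ii) holds if $E=\operatorname{Re}[(1-A)\overline M]$ is nonnegative on the unit circle for $\theta=\frac13$.

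In case (iii) we have $|t_n-\frac14|\le\frac14$. The inequality $\frac14xy\le\frac14x^2+\frac1{16}y^2$ gives

$$\begin{aligned}\Sigma(\theta,1)&\ge\langle d,Md\rangle-\tfrac14\langle d,A^*Md\rangle-\tfrac14\|d\|\,\|A^*Md\|\\&\ge\langle d,Md\rangle-\tfrac1{16}\|(2+A^*M)d\|^2.\end{aligned}$$

So (iii) holds if $R_\theta=16\operatorname{Re}M-|2+\overline AM|^2$ is at least $\frac29$ on the circle. With $y=\operatorname{Re}\zeta$, expansion gives the following values.

| $(\gamma_1,\gamma_2)$ | $E$ | $R_0$ | $9R_{1/3}$ |
|---|---|---|---|
| $(0,0)$ | $\frac43(1-y)$ | $11-4y$ | $110-78y$ |
| $(\frac12,0)$ | $(1-y)^2$ | $\frac{15}2-\frac92y+4y^2$ | $83-78y+27y^2$ |
| $(\frac12,-\frac12)$ | $\frac13(1-y)(1-y+6y^2)$ | $6+4y+5y^2-8y^3$ | $64-8y+30y^2-54y^3$ |

On $[-1,1]$, each $E$ is nonnegative and each entry of the last two columns is at least $2$. □

For the rest of this subsection we make the following assumption.

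**(S)** The data follow the Gaussian model, and $C$ is the ball in (3). The signal $x^*$ has $k$ nonzero entries with $1\le k=o(N)$, and $m/N\to\alpha\in(0,1]$. The parameters $\beta,\rho,\gamma_1,\gamma_2$ are fixed, while $x^*$ and $\sigma$ may depend on $N$.

Dividing $x^*$, $b$, the iterates and the errors by $\sigma$, we may take $\sigma=1$ in the proofs. Put

$$\tau=\frac{\alpha\beta\rho}2,\qquad \varphi(r)=\frac{\tau(1+r^2)}{1+(1+\alpha)r^2},\qquad D_\ell=\{d:\|d\|_1\le2\sqrt\ell\,\|d\|\}.$$

The function $\varphi$ is decreasing on $[0,\infty)$ and takes values in $[\tau/2,\tau]$.

Suppose that a boundary point $w$ of $C$ has support $S$ with $|S|\le\ell$. Every $d\in C-w$ satisfies $\|d_{S^c}\|_1\le\|d_S\|_1$, and hence $C-w\subset D_\ell$.

**Lemma 12.** Assume (S) with $\sigma=1$. There are a constant $c_1$ and deterministic sequences $\varepsilon\to0$ and $k\le\ell=o(N)$ such that, with high probability, the instance is inconsistent and regular and the following hold.

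(a) $\|\hat w-x^*\|\le\varepsilon$ and $C-\hat w\subset D_\ell$.

(b) For $w\in C$, we have $|\lambda(w)-\varphi(\|w-x^*\|)|\le\varepsilon$ and $|\lambda(w)-\hat\lambda|\le c_1\|w-\hat w\|$.

(c) For $d,d'\in D_\ell$, we have $|\langle Bd,Bd'\rangle-\langle d,d'\rangle|\le\varepsilon\|d\|\|d'\|$ and $|\langle\nu,Bd\rangle|\le\varepsilon\|d\|$.

*Proof.* Let $\tilde B=[B,\nu]$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{N+1}$ onto its first $N$ coordinates. Set

$$M_1=\tilde B^{\mathsf T}\tilde B-I,\qquad M_2=\tilde B^{\mathsf T}BB^{\mathsf T}\tilde B-\alpha^{-1}I-\Pi.$$

By Lemma 5(a), the norms of $\tilde B,M_1,M_2$ are bounded by a constant with high probability.

Fix a unit vector $d$. Then $y=\tilde Bd$ has law $N(0,I/m)$, and

$$\tilde B^{\mathsf T}y=\|y\|^2d+m^{-1/2}\|y\|(I-dd^{\mathsf T})g$$

in distribution, jointly with $y$, where $g$ is an independent standard Gaussian vector. Apply Gaussian concentration to $\|y\|$, $\|\Pi g\|$, $\langle g,d\rangle$ and $\langle g,\Pi d\rangle$. For each $\eta>0$ and large $N$, this gives $\mathbb P(|\langle d,M_id\rangle|>\eta)\le e^{-c(\eta)N}$ with $c(\eta)>0$, uniformly in $d$.

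For any $\ell=o(N)$, consider $W=\{d\in\mathbb R^{N+1}:\|d\|\le1,\ \|d\|_1\le3\sqrt\ell\}$. Deleting the entries of modulus below $\eta^2/(3\sqrt\ell)$ moves a point of $W$ by at most $\eta$ and leaves at most $9\ell/\eta^2$ entries. So $W$ lies within $2\eta$ of a set of $e^{o(N)}$ points of the unit ball. A union bound, followed by polarization on the symmetric convex set $W$, gives

$$\sup_{d,d'\in W}|\langle d,M_id'\rangle|\to0\quad\text{in probability},\qquad i=1,2. \tag{10}$$

This proves (c) for any such $\ell$.

For $w\in C$ and $u=w-x^*\in D_k$, we have $Bw-b=\tilde B(u,-1)$. By (10), uniformly on $C$,

$$\begin{aligned}2h(w)&=(1+o(1))(1+\|u\|^2),\\ \|\nabla h(w)\|^2&=(1+o(1))\big(\alpha^{-1}(1+\|u\|^2)+\|u\|^2\big).\end{aligned} \tag{11}$$

The instance is thus inconsistent, and it is almost surely regular by Lemma 8. The first part of (b) also follows. Moreover,

$$\|\nabla\lambda\|\le2\lambda\big(\|B\|/\sqrt{2h}+\|B\|^2/\|\nabla h\|\big)$$

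is bounded on the convex set $C$, which gives the second part. The inequality $h(\hat w)\le h(x^*)$ and (11) give $\|\hat w-x^*\|=o(1)$.

Since $\nabla h(\hat w)\ne0$, the point $\hat w$ lies on the boundary of $C$. By optimality, the entries of $\nabla h(\hat w)$ on the support of $\hat w$ all have the same modulus. Now

$$-\sqrt m\,\nabla h(\hat w)/\|\nu\|=g+\xi,$$

where $g=\sqrt mB^{\mathsf T}\nu/\|\nu\|$ is standard Gaussian and $\|\xi\|=o(\sqrt N)$.

Fix $\eta>0$. Only $o(N)$ indices have $|\xi_i|>\eta$. By the Glivenko–Cantelli theorem, no interval of length $2\eta$ contains more than $(2\eta+o(1))N$ of the numbers $|g_i|$. As $\eta$ is arbitrary, the support of $\hat w$ has size $o(N)$ in probability. Choose $\ell\ge k$ with $\ell=o(N)$ that bounds this size with high probability. This proves (a). □

**Theorem 13.** Assume (S). With high probability the instance is inconsistent and regular, and the following hold.

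(a) If $\beta\rho<2\Theta/\alpha$, then $w_n\to\hat w$ and $x_n\to\hat x$ for all starting points and all errors with $\sum\|e_n\|^2<\infty$. The exact iteration converges R-linearly, with a ratio that depends only on $\alpha\beta\rho,\gamma_1,\gamma_2$.

(b) If $\beta\rho>2\Theta/\alpha$ and $\sigma=O(\|x^*\|_1-\|x^*\|)$, then $\Lambda>\Theta$. With random errors, the iteration then almost surely fails to converge, whatever the starting points.

For $k\ge2$ entries of equal modulus, the condition on $\sigma$ in (b) holds whenever the signal-to-noise ratio is bounded away from zero.

*Proof.* We work on the event of Lemma 12. Put $\hat g=\nabla h(\hat w)=B^{\mathsf T}(B(\hat w-x^*)-\nu)$. Then $\hat\lambda=\tau+o(1)$, and $|\langle\hat g,d\rangle|\le3\varepsilon\|d\|$ on $D_\ell$.

(a) Here $\tau<\Theta$. Let $d_n=w_n-\hat w\in D_\ell$ and $\lambda_n=\lambda(w_n)$, and let $\tau_n$ be the point of $[\tau/2,\tau]$ nearest to $\lambda_n$. Then

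$$x_{n+1}=\hat x+(1-\tau_n)d_n+\xi_n+e_n, \tag{12}$$

where

$$\xi_n=(\tau_n-\lambda_n)d_n+\lambda_n(I-B^{\mathsf T}B)d_n+(\hat\lambda-\lambda_n)\hat g.$$

By Lemma 12, there is a constant $c_2$ such that $|\langle\xi_n,d\rangle|\le c_2\varepsilon\|d_n\|\|d\|$ for $d\in D_\ell$.

Take $\theta$ from Lemma 11. Put $\phi_n=\langle\hat g,d_n\rangle$, which is nonnegative because $\hat w$ minimizes $h$ on $C$. Apply (4) to $v_n$ and the point $\hat w+\theta d_{n-1}\in C$. Using (12) and $\hat x=\hat w-\hat\lambda\hat g$, we obtain for $n\ge5$

$$q_n+\hat\lambda(\phi_n-\theta\phi_{n-1})\le\sum_{j=0}^2|a_j|\big(c_2\varepsilon\|d_{n-1-j}\|+\|e_{n-1-j}\|\big)\big(\|d_n\|+\|d_{n-1}\|\big), \tag{13}$$

with $q_n$ as in (9).

Fix $5\le p\le p'$. Apply Lemma 11 to the sequence that is zero before $p-3$, equals $d_n$ on $[p-3,p']$, and equals $\theta^{n-p'}d_{p'}$ afterward. Its terms (9) vanish outside $[p-3,p']$. Hence

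$$\sum_{n=p}^{p'}q_n\ge c\sum_{n=p}^{p'}\|d_n\|^2-c'\sum_{j=1}^3\|d_{p-j}\|^2$$

with an absolute constant $c'$. Also,

$$\sum_{n=p}^{p'}(\phi_n-\theta\phi_{n-1})\ge(1-\theta)\sum_{n=p}^{p'}\phi_n-\theta\phi_{p-1}.$$

Now sum (13) over $[p,p']$. For large $N$, Young's inequality lets the left side absorb the terms $\|d_n\|^2$ with $n\ge p$ that arise on the right. Put $\Gamma_n=\|d_n\|^2+\phi_n$ and let $p'\to\infty$. We get

$$\sum_{n\ge p}\Gamma_n\le c_3\Big(\Gamma_{p-1}+\Gamma_{p-2}+\Gamma_{p-3}+\sum_{n\ge p-3}\|e_n\|^2\Big), \tag{14}$$

where $c_3$ depends only on $\tau,\gamma_1,\gamma_2$. Thus $w_n\to\hat w$, and so $x_n\to\hat x$.

In the exact case, (14) yields

$$\sum_{n\ge p}\Gamma_n\le\frac{c_3}{1+c_3}\sum_{n\ge p-3}\Gamma_n.$$

This gives the R-linear rate for $w_n$. The same rate holds for $x_n$, since $T$ is Lipschitz near $\hat w$.

(b) Every vertex of $C$ has Euclidean norm $\|x^*\|_1$, whereas $\|\hat w\|\le\|x^*\|+\varepsilon<\|x^*\|_1$ for large $N$. Hence $L\ne\{0\}$. Since $L\subset D_\ell$, Lemma 12(c) gives $\|H\|=1+o(1)$. So $\Lambda=\tau+o(1)>\Theta$, and Theorem 9(b) applies. □

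The interval in Theorem 13(a) cannot be enlarged for the exact inertial iteration either.

**Theorem 14.** Assume (S) with $k\ge2$ fixed, and suppose that every nonzero entry of $x^*$ has modulus at least $\sigma$. There is $\tau_0>\Theta$, depending only on $k,\alpha,\gamma_1,\gamma_2$, with the following property. Let $\Theta<\tau<\tau_0$ and $\eta>0$, and put

$$r_*=\sqrt{\frac{\tau-\Theta}{(1+\alpha)\Theta-\tau}}.$$

With high probability, there is a nonempty open set of starting triples from which the exact iteration satisfies, for all $n\ge2$,

$$\big|\,\|w_n-x^*\|-r_*\sigma\big|\le\eta\sigma,\qquad \|w_n+w_{n+1}-2x^*\|\le\eta\sigma.$$

For $\eta<r_*/2$, these sequences do not converge.

*Proof.* Let $S$ be the support of $x^*$. The tangent cone of $C$ at $x^*$ is

$$K=\{u:\langle\operatorname{sign}x^*,u\rangle+\|u_{S^c}\|_1\le0\}\subset D_\ell.$$

It contains $C-x^*$ and coincides with it on the unit ball.

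Write $K=L_0\oplus K'$ orthogonally, where $L_0$ is the $(k-1)$-dimensional space of vectors supported on $S$ and orthogonal to $\operatorname{sign}x^*$. Every nonzero vector of $K'$ makes an angle of at most $\arctan\sqrt k$ with $-\operatorname{sign}x^*$. Therefore

$$\langle z,z'\rangle\ge-\tfrac{k-1}{k+1}\|z\|\|z'\|\qquad(z,z'\in K'). \tag{15}$$

Put $\vartheta=\varphi-1$, so that $\vartheta(r_*)=1/\kappa$. For $\tau$ close enough to $\Theta$ we have

$$r_*<\tfrac12,\qquad t_*:=1+\kappa r_*\vartheta'(r_*)\in(0,1),\qquad \omega:=(\tau-1)\Big(\tfrac{k-1}{k+1}(a_0+a_2)+|a_1|\Big)<1.$$

Let $\Psi$ be the map on $L_0^3$ defined by the recursion

$$y_n=\sum_j|a_j|\,\vartheta(\|y_{n-1-j}\|)\,y_{n-1-j}.$$

Up to isometry, it does not depend on $N$. It fixes each point of the sphere $\mathcal M=\{(y,y,y):\|y\|=r_*\}$. The eigenvalues of its derivative there solve

$$z^3=\frac t\kappa\big(|a_0|z^2+|a_1|z+|a_2|\big),$$

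with $t=t_*$ for the radial direction and $t=1$ for each tangential direction.

For $t=t_*$, all roots lie in the open unit disc. For $t=1$, the root $1$ is simple, and the others lie in the open disc because $a_0>0$. Thus $\mathcal M$ is a compact normally attracting manifold of fixed points. It has arbitrarily small compact neighborhoods $U$ with $\Psi(U)\subset\operatorname{int}U$. Fix one that is small enough in terms of $\eta$, and on which each component has norm below $\frac12$ and a positive value of $\vartheta$.

By Lemma 12, there is $\varepsilon'=O(\varepsilon)$ such that, whenever $u_i=w_i-x^*$ has norm at most one,

$$x_{i+1}-x^*=-\vartheta(\|u_i\|)u_i+\xi_i,\qquad|\langle\xi_i,d\rangle|\le\varepsilon'\|d\|\quad(d\in D_\ell). \tag{16}$$

Choose $y\in L_0$ with $\|y\|=r_*$. For $j=0,1,2$, take $x_j$ within $\varepsilon'$ of $x^*+(-1)^jy/\kappa$. Then (16) also holds for $i=-1,0,1$ if we define $u_i=(-1)^iy$.

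Write $u_i=(-1)^iy_i+z_i$ with $y_i\in L_0$ and $z_i\in K'$. We show by induction that consecutive triples of the $y_i$ lie in $U$ and that $\|z_i\|\le\kappa\varepsilon'/(1-\omega)$.

Assume this before time $n$, and write $P_K(v_n-x^*)=(-1)^ny'+z'$. Since $\|z'\|^2=\langle z',v_n-x^*\rangle$, (15) and (16) give

$$\|z'\|\le\omega\max_j\|z_{n-1-j}\|+\kappa\varepsilon'\le\kappa\varepsilon'/(1-\omega).$$

Projecting (16) onto $L_0$ and using $(-1)^ja_j=|a_j|$ gives

$$(y',y_{n-1},y_{n-2})=\Psi(y_{n-1},y_{n-2},y_{n-3})+O(\varepsilon),$$

with a constant independent of $n$. This triple lies in $U$ for large $N$. In particular $\|P_K(v_n-x^*)\|<1$, so $P_K(v_n-x^*)=u_n$. This completes the induction, and both estimates follow from the smallness of $U$. □

In the setting of Theorem 14, the error of $w_n$ thus changes from $o(\sigma)$ below the threshold to order $\sigma$ on these orbits above it.

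### Signals of proportional sparsity

The next proof uses the classical decomposition of a cone into faces and normal cones (see McCoy & Tropp, 2014). It yields the law of the self-adaptive step jointly with the curvature on the active face.

**Theorem 15.** Consider the Gaussian model with $C=x^*+K$, where $K$ is a polyhedral cone, and let $0\le j<m$. The event that the instance is inconsistent with $\dim F=j$ has probability $\mathsf v_j(K)$. Conditionally on this event,

$$\Lambda\overset d=\frac{\beta\rho}2\,\frac{\|G_{m,j}\|^2}{\chi_{N-j}^2},\qquad \|\hat w-x^*\|\overset d=\sigma\frac{\chi_j}{\chi_{m-j+1}},$$

where each ratio has independent numerator and denominator. In particular,

$$\mathbb P(\text{inconsistent and }\Lambda>\Theta)=\sum_{j=1}^{m-1}\mathsf v_j(K)\,\mathbb P\big(\beta\rho\|G_{m,j}\|^2>2\Theta\chi^2_{N-j}\big).$$

*Proof.* Fix a $j$-dimensional face $E$ of $K$, with span $L$. In orthonormal bases of $L$ and $L^\perp$, write $\sqrt mB=[G,G']$. Put

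$$y=\sqrt m\,\nu,\qquad z=G^+y,\qquad r=y-Gz,\qquad g'=G'^{\mathsf T}r/\|r\|.$$

Up to a null set, the instance is inconsistent with $F=x^*+E$ exactly when $z\in\operatorname{ri}E$ and $g'\in N_E$. These are the optimality conditions. On that event,

$$\hat w=x^*+\sigma z,\qquad\hat\lambda=\frac{\beta\rho\,m}{2\|g'\|^2},\qquad\|H\|=\frac{\|G\|^2}m.$$

The vector $g'$ is standard Gaussian in $L^\perp$ and independent of $(G,y)$. Replacing $G$ by $GO$, with $O$ orthogonal, preserves its law, rotates $z$, and leaves $\|G\|$ and $\|z\|$ unchanged. So the directions of $z$ and $g'$ are uniform, independent of each other, and independent of $(\|G\|,\|z\|,\|g'\|)$. If $j=0$, the condition on $z$ is vacuous.

The event depends only on these directions, so conditioning on it does not change the law of the three norms. Its probability is the Gaussian measure of $E+N_E$. Sum over the faces of dimension $j$ and apply Lemma 5(c). □

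**Corollary 16.** Consider the Gaussian model for a sequence of polyhedra $C$ with tangent cones $K$ at $x^*$, and fix the parameters of the algorithm. Let $R>0$ be such that $C$ and $x^*+K$ coincide within distance $R$ of $x^*$. Suppose that

$$m/N\to\alpha,\qquad\delta(K)/N\to\delta\in(0,\alpha),\qquad\sigma=o(R).$$

Then the instance is inconsistent with high probability. Put

$$(\beta\rho)_{\rm crit}=\frac{2\Theta(1-\delta)}{(\sqrt\alpha+\sqrt\delta)^2}. \tag{17}$$

(a) If $\beta\rho<(\beta\rho)_{\rm crit}$, then with high probability the exact iteration converges R-linearly from all starts close enough to $\hat x$.

(b) If $\beta\rho>(\beta\rho)_{\rm crit}$, then with high probability the conclusions of Theorem 9(b) hold. If also $\gamma_1=\gamma_2=0$, the exact iteration from any deterministic start fails to converge with high probability.

*Proof.* By Lemma 3, $V/N\to\delta$ in probability. For the constraint $x^*+K$, Theorem 15 and Lemma 5(a) therefore give inconsistency with high probability, and

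$$\Lambda\to\frac{\beta\rho}{2}\,\frac{(\sqrt\alpha+\sqrt\delta)^2}{1-\delta},\qquad\frac{\|\hat w-x^*\|}{\sigma}\to\sqrt{\frac{\delta}{\alpha-\delta}}$$

in probability. When $\|\hat w-x^*\|<R$, the point $\hat w$ also minimizes $h$ over $C$, with the same normal cone and the same $\Lambda$. Apply Theorems 9 and 10. □

For the ball in (3), $R$ may be taken to be the smallest modulus of a nonzero entry of $x^*$. Formula (17) tends to the threshold of Theorem 13 as $\delta\to0$. It decreases when $\alpha$, $\gamma_1$ or $|\gamma_2|$ increases.

## APPLICATION TO THE SPARSE RECOVERY EXPERIMENT

Problem 14 of Mohammed et al. (2026) has $N=1024$, $m=512$, $k=50$ and a signal-to-noise ratio of 40 dB. The infimum in Lemma 4 is attained near $t=1.41$ and equals $205.3$ to one decimal place. Table 1 evaluates (17) at $\alpha=\frac12$ and $\delta=205.3/1024$.

**Table 1:** Limiting low-noise thresholds and the parameters used in that experiment.

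| Method | $(\gamma_1,\gamma_2)$ | $\Theta$ | Critical $\beta\rho$ | $\beta\rho$ used |
|---|---|---|---|---|
| López et al. | $(0,0)$ | $2$ | 2.40 | 3.0 |
| Vinh et al. | $(0.5,0)$ | $3/2$ | 1.80 | 3.0 |
| TISGA | $(0.5,-0.1)$ | $16/11$ | 1.74 | 2.7 |

All three choices exceed their thresholds. For TISGA, instability can be proved at the actual dimensions.

**Proposition 17.** Consider (3) in the Gaussian model with these dimensions and $\sigma=\|x^*\|/100$. Suppose that every nonzero entry of $x^*$ has modulus at least $\|x^*\|/50$, and use the TISGA parameters of Table 1. With probability at least $0.99$, the instance is inconsistent and $\Lambda>\Theta$.

*Proof.* We may take $R=2\sigma$. We apply Theorem 15 to the tangent cone and transfer the result as in Corollary 16. Lemma 4 gives $196\le\delta(K)\le206$. Lemma 3 with $t=\pm0.2$ then gives $\mathbb P(V\notin[110,330])<0.0002$.

Let $110\le j\le330$. By Lemma 5(d), the conditional probability that $\|\hat w-x^*\|\ge2\sigma$ is at most

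$$\mathbb P(\chi_{330}\ge2\chi_{183})\le e^{-8.8^2/10}<0.0005.$$

Test the matrix of Lemma 5(b) on the unit vector whose first 20 entries are equal and whose other entries are zero. This shows that $\|G_{512,j}\|$ stochastically dominates

$$Y_j=\frac1{20}\Big(\sum_{i=0}^{19}\chi_{512-i}+\sum_{i=1}^{19}\chi_{j-i}\Big).$$

Since $\sqrt{2\Theta/(\beta\rho)}<1.038$, the conditional probability that $\Lambda\le\Theta$ is at most $\mathbb P(Z_j\le0)$, where $Z_j=Y_j-1.038\,\chi_{1024-j}$. By Lemma 5(d) and concavity of the square root,

$$\begin{aligned}\mathbb EZ_j&\ge\tfrac12\big(\sqrt{511}+\sqrt{492}\big)+\tfrac{19}{40}\big(\sqrt{j-2}+\sqrt{j-20}\big)-1.038\sqrt{1024-j}\\&\ge5.44-0.059\,(196-j)_+.\end{aligned}$$

For $j\le196$, the second inequality bounds the concave part by its chord on $[110,196]$ and the convex part by its tangent at $196$. For larger $j$ it follows from monotonicity.

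The squared Lipschitz constant of $Z_j$ is at most $39/400+1.038^2<1.175$. Hence

$$\mathbb P(Z_j\le0)\le\mathbb Ee^{-2Z_j}\le e^{-8.53+0.118(196-j)_+}.$$

By Lemma 3, the average of this bound over $V$ is at most $e^{-8.53}(1+e^{206\cdot0.118^2})<0.004$. The three exceptional probabilities sum to less than $0.01$. □

These figures come from the formulas above; no simulations were run. The original experiment normalizes the columns of $B$ and does not specify the nonzero entries. Proposition 17 therefore concerns a Gaussian model of that experiment rather than the reported runs.

## CONCLUSION

On noisy Gaussian sparse recovery, TISGA is applied to a feasibility problem that typically has no solution. For sparsity $o(N)$, its projected iterates nevertheless converge to the LASSO solution from every start, with high probability, when $\beta\rho<2\Theta/\alpha$. This bound is sharp.

Compared with López et al. (2012), Vinh et al. (2023) and Mohammed et al. (2026), the result needs no consistency assumption on this class of problems, and it allows $\beta\rho>4$ when $\alpha<\Theta/2$. Compared with the fixed-step bounds of Oymak et al. (2018), it covers adaptive steps and two-step inertia, and it gives convergence to a point at positive noise. In both regimes studied here, a negative second inertial parameter lowers the threshold.

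Two questions remain open. For proportional sparsity, convergence below (17) is proved only locally, and the global threshold may be smaller. For the exact iteration with nonzero inertia, non-convergent orbits are constructed only under the hypotheses of Theorem 14. In the other unstable cases, we have proved local repulsion and non-convergence under random errors.
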